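\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\N{\mathbb{N}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}

\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Generic continuity of perturbed minima\\ through the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Topalova and Zlateva on generic well-posedness of perturbed parametric problems. The approximate minima are located by checking whether a bump raises the infimum, so the only stability result needed is continuity of the value function.

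We also show by an example how one of the axioms for the perturbations has to be read.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the article \cite{TZ}, which extends their work \cite{SimultOptim} on sequences of functions, Topalova and Zlateva consider a family of minimization problems with no convexity or compactness. They prove that after a generic perturbation the problems are well-posed on a dense $G_\delta$ set of parameters, and that this set can be made to contain a countable set given in advance. Their proof, the only one known to us, follows the sets of approximate minima as the perturbation varies, and then again as the parameter varies. Our aim is to show that it is enough to follow the optimal values.

We first recall the setting of \cite{TZ}.

Throughout, $(X,d)$ is a complete metric space and $(P,\mu)$ is a metric space of parameters. In either space $B_r(a)$ is the closed ball of radius $r\ge0$ around $a$. The bounded and uniformly continuous functions from $X$ to $\R$, with the supremum norm $\|\cdot\|_\infty$, form the space $BUC(X)$. If $h:X\to\Ri$ is proper and bounded below, and $\delta>0$, then
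$$
	\Omega_h(\delta):=\{x\in X:\ h(x)\le\inf h+\delta\}
$$
is its (nonempty) set of $\delta$-minima. The function $h$ attains \emph{strong minimum} at $\bar x$ if $h(\bar x)=\inf h$ and all minimizing sequences of $h$ converge to $\bar x$.

Let $(f_p)_{p\in P}$ be proper, lower semicontinuous and bounded below functions from $X$ to $\Ri$. This family is \emph{uniformly epi-continuous} if for any $p\in P$, $x\in X$ and $\eps>0$ the following two conditions hold for all $q$ in some neighbourhood of $p$:
\begin{equation}\label{eq:cond-1}
	\exists\, x_q\in B_\eps(x):\quad f_q(x_q)\le f_p(x)+\eps,
\end{equation}
\begin{equation}\label{eq:cond-2}
	f_q(z)\ge\inf_{y\in B_\eps(z)}f_p(y)-\eps,\quad\forall z\in X.
\end{equation}

The perturbations are functions $g:P\times X\to\R$, and $g_p$ stands for $g(p,\cdot)$.

\begin{dfn}\label{dfn:pert}
A complete metric space $(\G,\rho)$ of such functions is a \emph{perturbation space} for $(f_p)_{p\in P}$ if:
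\begin{itemize}
	\item[\emph{(i)}] $g_p\in BUC(X)$ whenever $g\in\G$ and $p\in P$;
	\item[\emph{(ii)}] for each $g\in\G$ the map $p\mapsto g_p\in BUC(X)$ is continuous;
	\item[\emph{(iii)}] for each $p\in P$ the map $g\mapsto g_p\in BUC(X)$ is continuous;
	\item[\emph{(iv)}] given $p\in P$, $g\in\G$ and $\eps>0$, one can find $g'\in\G$ and $\delta>0$ with $\rho(g,g')<\eps$ and $\diam\Omega_{f_p+g'_p}(\delta)<\eps$.
\end{itemize}
\end{dfn}

In \cite[Definition~1.1]{TZ} it is also required that $\G$ be a convex cone and $\rho$ be translation invariant, which we will not need. Axiom (iii) is printed there as $\|g_p\|_\infty\le c(p)\rho(g,0)$, and it is applied, in the proof of \cite[Theorem~2.1]{TZ}, in the form
\begin{equation}\label{eq:lip}
	\|g_p-g'_p\|_\infty\le c(p)\rho(g,g'),\quad\forall g,g'\in\G.
\end{equation}
Our (iii) is a consequence of \eqref{eq:lip}. The printed form is equivalent to \eqref{eq:lip} if $\G$ is a linear space, and both perturbation spaces used in \cite{TZ} satisfy \eqref{eq:lip}. For a general cone, however, the printed form is too weak: with it alone the theorem would be false, see Example~\ref{ex:cone}.

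With the axiom read as it is applied, the statement below contains all of \cite[Theorem~1.2]{TZ}.

\begin{thm}[Topalova and Zlateva]\label{thm:main}
Let $X$ be a complete metric space, and let $P$ be a metric space with a countable dense subset $W$.

Suppose that the proper, lower semicontinuous and bounded below functions $f_p:X\to\Ri$, $p\in P$, form a uniformly epi-continuous family, and that $(\G,\rho)$ is a perturbation space for it.

Then $\G$ has a dense $G_\delta$ subset $G$ with the following property. To each $g\in G$ there corresponds a dense $G_\delta$ set $P_g\subset P$, containing $W$, such that $f_p+g_p$ attains strong minimum at some $x_{p,g}\in X$ for every $p\in P_g$, and
\begin{equation}\label{eq:main-cont}
	\forall p\in P_g,\ \forall\eps>0,\ \exists\delta>0:\quad
	\Omega_{f_q+g_q}(\delta)\subset B_\eps(x_{p,g}),\quad\forall q\in B_\delta(p).
\end{equation}
In addition, $f_p(x_{p,g})$ and $g_p(x_{p,g})$ depend continuously on $p\in P_g$.
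\end{thm}

The idea of the proof is this. Add to a function a nonnegative bump supported in a small ball. If the infimum goes up, then all sufficiently good approximate minima lie in the ball. Conversely, if they lie well inside the ball, then the infimum goes up. Now, ``the infimum goes up'' is a strict inequality between two optimal values, so it is an open condition in any variable on which the values depend continuously. This one remark shows that $G$ is $G_\delta$, that $P_g$ is $G_\delta$, and that \eqref{eq:main-cont} holds.

In comparison, the proof in \cite{TZ} rests on two different stability lemmas for the sets $\Omega$ (Lemmas~2.2 and~3.2 there), a separate $G_\delta$ argument built on each of them (Theorem~2.1 and Proposition~3.1), continuity of the value function (Proposition~4.1), and preservation of uniform epi-continuity under addition (Proposition~4.2). Of these we keep the continuity of the value function, proved directly with an extra summand. We need no sum rule for epi-continuity, and no estimate comparing the approximate minima of two different functions.

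The ingredients have a long history. The Baire category scheme is that of Deville, Godefroy and Zizler \cite{DGZ}, as in \cite{TZ}; see also \cite{CKR,IZ} and the survey \cite{IL}. In \cite{DGZ}, and in the proof of \cite[Corollary~1.3]{TZ}, a bump is subtracted in order to get density, so it must belong to the perturbation space. Here it is added as a test, in order to get openness, and it need not belong to $\G$. Reading well-posedness off the value function is a classical idea, usually expressed through differentiability, e.g.\ \cite{EL}. So is describing convergence of sets by the infima of test functions over them, see \cite{BT} and \cite[Chapter~4]{beer}. That well-posedness forces convergence of the approximate minima of nearby functions is found, for convex functions, in \cite{BL}. Our contribution is the use of the bump test to reduce the whole of Theorem~\ref{thm:main} to continuity of values.

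Section~\ref{sec:bump} contains the test and Section~\ref{sec:epic} the continuity of the values. Theorem~\ref{thm:main} is derived from them, and from the Baire Category Theorem, in Section~\ref{sec:mpr}. Section~\ref{sec:assum}, which is not needed for the proof, gives two examples concerning the assumptions.

\section{Bump test}\label{sec:bump}

For $a\in X$ and $r>0$ consider the bump
$$
	b_{a,r}(x):=\max\{r-d(x,a),0\}.
$$
It is bounded and Lipschitz, so it is in $BUC(X)$. For a proper and bounded below $h:X\to\Ri$ we measure its effect on the infimum by
$$
	\Delta_{a,r}(h):=\inf(h+b_{a,r})-\inf h.
$$

\begin{lem}\label{lem:bump}
Let $h:X\to\Ri$ be proper and bounded below, and let $\delta>0$.
\begin{itemize}
	\item[\emph{(a)}] If $\Delta_{a,r}(h)>\delta$, then $\Omega_h(\delta)\subset B_r(a)$.
	\item[\emph{(b)}] If $\Omega_h(\delta)\subset B_s(a)$ for some $s<r$, then $\Delta_{a,r}(h)>0$.
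\end{itemize}
\end{lem}
\begin{proof}
(a) Outside $B_r(a)$ we have $h=h+b_{a,r}\ge\inf(h+b_{a,r})>\inf h+\delta$.

(b) The function $h+b_{a,r}$ is at least $\inf h+(r-s)$ on $\Omega_h(\delta)$, and at least $\inf h+\delta$ elsewhere.
\end{proof}

\section{Epi-continuity and the value function}\label{sec:epic}

Conditions \eqref{eq:cond-1} and \eqref{eq:cond-2} enter only through the next statement. Its proof is the usual argument for value functions, cf.\ \cite[Proposition~4.1]{TZ}.

\begin{prop}\label{pro:value}
Under the assumptions of Theorem~\ref{thm:main}, for each $u\in BUC(X)$ the real valued function
$$
	(p,g)\mapsto\inf(f_p+g_p+u)
$$
is separately continuous on $P\times\G$. Hence so is $(p,g)\mapsto\Delta_{a,r}(f_p+g_p)$, for each $a\in X$ and $r>0$.
\end{prop}
\begin{proof}
Adding a bounded function $w$ changes an infimum by at most $\|w\|_\infty$. So continuity in $g$ follows from (iii). For the same reason, by (ii), continuity in the parameter at $p$ will follow if we show that, with $v:=g_p+u\in BUC(X)$ held fixed,
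$$
	\inf(f_q+v)\to m:=\inf(f_p+v),\quad\text{as }q\to p.
$$

Let $\eta>0$. Take $x\in\Omega_{f_p+v}(\eta)$, and $\eps\in(0,\eta)$ such that $|v(y)-v(z)|\le\eta$ whenever $d(y,z)\le\eps$. For $q$ close to $p$, condition \eqref{eq:cond-1} gives
$$
	f_q(x_q)+v(x_q)\le f_p(x)+v(x)+2\eta\le m+3\eta,
$$
while \eqref{eq:cond-2} gives
$$
	f_q(z)+v(z)\ge\inf_{y\in B_\eps(z)}\big(f_p(y)+v(y)\big)-2\eta\ge m-2\eta,\quad\forall z\in X.
$$
Thus $|\inf(f_q+v)-m|\le3\eta$.
\end{proof}

\section{Proof of the main result}\label{sec:mpr}

We obtain both $G$ and $P_g$ from the sections of a single sequence of sets.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
For $n\in\N=\{1,2,\dots\}$ let
$$
	U_n:=\bigcup_{a\in X}\big\{(p,g)\in P\times\G:\ \Delta_{a,1/n}(f_p+g_p)>0\big\},
$$
and put
$$
	G:=\bigcap_{p\in W}\bigcap_{n\in\N}\{g:\ (p,g)\in U_n\},\qquad
	P_g:=\bigcap_{n\in\N}\{p:\ (p,g)\in U_n\}.
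$$
By Proposition~\ref{pro:value} all the sections of $U_n$ intersected here are open. Those in $\G$ are also dense: if $g'$ and $\delta$ are given by (iv) for some $\eps<1/n$, then Lemma~\ref{lem:bump}(b), with any $a\in\Omega_{f_p+g'_p}(\delta)$, shows that $(p,g')\in U_n$. By the Baire Category Theorem $G$ is a dense $G_\delta$ set. For $g\in G$ the $G_\delta$ set $P_g$ contains $W$ by definition, so it is dense.

Fix $g\in G$ and $p\in P_g$, and write $h:=f_p+g_p$. By Lemma~\ref{lem:bump}(a), for each $n$ some $\Omega_h(\delta)$ lies in a ball of radius $1/n$. So every minimizing sequence of $h$ is Cauchy, and therefore converges. Any two of them can be interlaced, so they all have the same limit $x_{p,g}$. As $h$ is lower semicontinuous, $h(x_{p,g})=\inf h$, and this minimum is strong.

Let $\eps>0$. Some $\Omega_h(1/k)$ is contained in $B_{\eps/2}(x_{p,g})$, for otherwise there would be a minimizing sequence outside this ball. Hence $\Delta_{x_{p,g},\eps}(h)>0$ by Lemma~\ref{lem:bump}(b). By Proposition~\ref{pro:value}, for a small enough $\delta>0$,
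$$
	\Delta_{x_{p,g},\eps}(f_q+g_q)>\delta,\quad\forall q\in B_\delta(p),
$$
and Lemma~\ref{lem:bump}(a) turns this into \eqref{eq:main-cont}.

Finally, let $q\to p$ within $P_g$. Then $x_{q,g}\to x_{p,g}$ by \eqref{eq:main-cont}. Since $g_q\to g_p$ uniformly and $g_p$ is continuous, $g_q(x_{q,g})\to g_p(x_{p,g})$. Proposition~\ref{pro:value} with $u=0$ now yields
\[
	f_q(x_{q,g})=\inf(f_q+g_q)-g_q(x_{q,g})\to\inf h-g_p(x_{p,g})=f_p(x_{p,g}).\qedhere
\]
\end{proof}

\section{On the assumptions}\label{sec:assum}

Uniform epi-continuity served only to establish that
\begin{equation}\label{eq:values}
	p\mapsto\inf(f_p+v)\text{ is continuous for each }v\in BUC(X).
\end{equation}
So Theorem~\ref{thm:main} remains true with \eqref{eq:values} in place of \eqref{eq:cond-1} and \eqref{eq:cond-2}. This assumption is strictly weaker.

\begin{ex}\label{ex:weaker}
Let $P=[1,2]$, $X=\R$ and $f_p(x)=p|x|$. Comparison with $x=0$ shows that $\inf(f_p+v)$ may be taken over $|x|\le2\|v\|_\infty$. It is therefore Lipschitz in $p$, and \eqref{eq:values} holds. On the other hand, \eqref{eq:cond-2} at $p=2$ would give $q|z|\ge2|z|-3\eps$ for all $z\in\R$, which is false for every $q<2$.
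\end{ex}

We now return to axiom (iii). Two perturbation spaces are used in \cite{TZ}. The first is $BUC(X)$, for which \eqref{eq:lip} is trivial. The second consists of the functions $g(p,x)=\nu(p-x)$, where $\nu$ is a continuous seminorm on a Banach space, $x$ ranges over a bounded set $M$, and $\rho$ is the uniform distance between the seminorms on the unit ball. By homogeneity it satisfies \eqref{eq:lip} with any $c(p)\ge\sup_{x\in M}\|p-x\|$. Thus Theorem~\ref{thm:main} covers the applications given in \cite{TZ}, including the one to Ste\v{c}kin theory.

The last example shows that on a general cone the bound $\|g_p\|_\infty\le c(p)\rho(g,0)$ cannot take the place of (iii).

\begin{ex}\label{ex:cone}
Let $P=W$ be a single point, which we omit from the notation. Let $X=\{0,1,2,\dots\}$ with the discrete metric, let $f\equiv0$, and let
$$
	\G:=\{g:X\to\R:\ g(0)\le g(n)\le0,\ \forall n\ge1\},
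$$
$$
	\rho(g,g'):=\sum_{n=0}^\infty2^{-n}|g(n)-g'(n)|.
$$
This is a closed convex cone in a weighted $\ell_1$ space, so $\rho$ is complete and translation invariant. Axioms (i) and (ii) are obvious, and $\|g\|_\infty=|g(0)|\le\rho(g,0)$. Lowering $g(0)$ by $\eps/2$ produces $g'\in\G$ with $\rho(g,g')=\eps/2$ and $\Omega_{g'}(\eps/4)=\{0\}$, so (iv) holds as well.

For $k\in\N$ the set
$$
	C_k:=\{g\in\G:\ g(n)<g(0)+1/k\text{ for some }n\ge1\}
$$
is open. It is also dense, because replacing the value $g(n)$ by $g(0)$ moves $g$ by at most $2^{-n}|g(0)|$. Each $g\in\bigcap_kC_k$ attains its minimum at $0$, but has a minimizing sequence in $X\setminus\{0\}$, so it has no strong minimum. By the Baire Category Theorem every dense $G_\delta$ subset of $\G$ contains such a $g$, and the conclusion of Theorem~\ref{thm:main} fails.
\end{ex}

\end{document}
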